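# Convex decision sets with near-minimal volumetric spanners for polynomial rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exploration bases for bandit problems in which the mean reward is a polynomial of total degree at most $n$ on a convex body in $\mathbb R^d$. If $f$ is the number of features, then an $(L,m)$-volumetric spanner satisfies $L^2m\ge f$, and equality is attainable on an interval in every degree. We ask which other convex bodies attain this bound as the degree grows. We show that there are exactly two families: parallelograms and centrally symmetric hexagons. These have volumetric spanners with $(1+o(1))f$ points. Every other convex body misses the bound by a constant factor, and in each dimension $d\ge3$ the factor is bounded away from one uniformly over all bodies. It follows that, on all these other bodies, Fejér points exist in only finitely many degrees, and optimal designs of large degree need at least $(1+c)f$ support points. The proof reduces the question to Fuglede's problem for a family of convex sets determined by inscribed ellipses. Finally, we construct spanners from lattice packings. For large degrees, these have at most $1.121f$ points on any convex polygon.

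## 1 INTRODUCTION

A volumetric spanner is a finite set of decisions from which the mean reward at every decision can be estimated with little amplification of the noise. Hazan and Karnin [2016] proved that $12f$ decisions suffice for any compact set of $f$-dimensional feature vectors, and Bhaskara et al. [2023] reduced the number to $3f$. Bhat and Amballa [2022] used a two-parameter version, with $m$ decisions and amplification $L\ge1$, in their algorithm VSBAI for identifying near-optimal decisions. The leading term of their sample complexity bound is proportional to $L^2m$. They showed that $L^2m\ge f$, and that equality can be achieved for polynomial rewards on an interval.

The last fact is equivalent to a theorem of Fejér [1932]: the squares of the Lagrange polynomials for the Gauss–Lobatto nodes sum to at most one. Nodes with this property are called Fejér points. They are the supports of D-optimal designs having exactly $f$ points [Henrion and Lasserre, 2024].

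In several variables, the available results concern particular sets. Bos [1990] showed that Fejér's property can fail, and Bos [2022] surveys the simplex. Lower bounds for spherical designs [Yudin, 1997] give a related obstruction on the sphere. The Padua points [Bos et al., 2006] are good interpolation nodes for the square. For smooth convex domains, Berman and Ortega-Cerdà [2018] and Antezana et al. [2021] give necessary density conditions for sampling and interpolation, but these conditions are compatible with $m\sim f$.

In this paper, we determine all convex decision sets for which the bound $L^2m\ge f$ is asymptotically attained. They are the intervals, the parallelograms and the centrally symmetric hexagons. Thus a regular hexagon behaves like an interval, while a triangle, a disc and a three-dimensional cube do not.

The closest precedent for our method is due to Antezana et al. [2021], who used a scaling limit and the failure of the ball to have an orthogonal basis of exponentials to exclude orthogonal bases of polynomial reproducing kernels on the ball. On a general convex body no formula for the kernels is available, and a spanner is not assumed to have any orthogonality with respect to a continuous measure. We recover both in the limit from the spanner inequality. We then solve the resulting geometric problem for arbitrary convex bodies.

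Section 2 states the problem. Section 3 associates a convex set of frequencies with each decision and lists the published results that we use. Section 4 gives the classification, and Section 5 applies it to weighted designs.

We use the following notation. A convex body is a compact convex set with nonempty interior, and convergence of bodies is in the Hausdorff metric. The volume of $A$ is $|A|$, and its polar is $A^\circ=\{\xi:\xi\cdot y\le1\text{ for all }y\in A\}$. The sup norm on the decision set is $\|\cdot\|_\infty$. The *spectrum* of a bounded function on $\mathbb R^d$ is the support of its distributional Fourier transform, normalized so that $z\mapsto e^{i\xi\cdot z}$ has spectrum $\{\xi\}$.

## 2 PROBLEM SETUP

Let the decision set $\mathcal D\subset\mathbb R^d$ be a convex body. The mean reward belongs to the space $\mathcal P_n$ of real polynomials of total degree at most $n$, whose dimension is
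$$f=f_n=\binom{n+d}{d}\sim\frac{n^d}{d!}.$$
Let $\phi:\mathcal D\to\mathbb R^f$ list a basis of $\mathcal P_n$.

Following Bhat and Amballa [2022], for $L\ge1$ we call $p_1,\dots,p_m\in\mathcal D$ *$(L,m)$-volumetric points* if every $\phi(s)$, $s\in\mathcal D$, can be written as $\sum_jc_j\phi(p_j)$ with $\sum_jc_j^2\le L^2$. By duality, this is equivalent to
$$\|u\|_\infty^2\le L^2\sum_{j=1}^m u(p_j)^2\qquad\text{for all }u\in\mathcal P_n.\tag{1}$$
In particular, $m\ge f$. Our lower bounds allow repeated points, while our construction produces distinct ones.

Let $m_n(\mathcal D)$ be the least $m$ for which $(1,m)$-volumetric points exist in degree $n$, and define
$$r(\mathcal D)=\liminf_{n\to\infty}\ \inf\left\{\frac{L^2m}{f_n}:\ (L,m)\text{-volumetric points exist in degree }n\right\}.$$
Both quantities are invariant under invertible affine maps, and
$$1\le r(\mathcal D)\le\liminf_{n\to\infty}\frac{m_n(\mathcal D)}{f_n}.\tag{2}$$
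Our aim is to decide when $r(\mathcal D)=1$.

## 3 THE LOCAL BAND OF A DECISION SET

Near an interior decision $s$, and at scale $1/n$, a bounded polynomial of degree $n$ resembles a band-limited function. The band can be described by the inscribed ellipse method of Sarantopoulos [1991].

For $a,y\in\mathbb R^d$, consider the possibly degenerate ellipse
$$\gamma(\theta)=s+a(\cos\theta-1)+y\sin\theta.\tag{3}$$
It has center $s-a$ and passes through $s$ with velocity $y$. Let $E(s)$ be the set of $y$ for which some such ellipse lies in $\mathcal D$. The admissible pairs $(a,y)$ form a convex body that contains a neighborhood of the origin and is invariant under $y\mapsto-y$. Hence $E(s)$ is an origin-symmetric convex body. We define the *local band* and its normalized volume by
$$\Omega(s)=E(s)^\circ,\qquad \rho(s)=(2\pi)^{-d}|\Omega(s)|.$$

The set $E(s)$ depends only on $\mathcal D-s$. It increases with this set and scales linearly with it. If $\mathcal D_k\to\mathcal D$ and $s_k\to s\in\operatorname{int}\mathcal D$, then $\mathcal D_k-s_k$ lies between $(1-o(1))(\mathcal D-s)$ and $(1+o(1))(\mathcal D-s)$. Therefore $\Omega$ and $\rho$ are jointly continuous in the body and the point.

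The next lemma justifies the name. Its proof is given in Appendix A.

**Lemma 3.1.** *Suppose $\mathcal D_k\to\mathcal D$, $s_k\to s\in\operatorname{int}\mathcal D$ and $n_k\to\infty$. Let $u_k\in\mathcal P_{n_k}$ satisfy $|u_k|\le M$ on $\mathcal D_k$, and put $g_k(z)=u_k(s_k+z/n_k)$. For large $k$, we have $|g_k(z)|\le Me^{C\|z\|_1}$ on $\mathbb C^d$, where $C$ depends only on $\mathcal D$ and $s$. Every locally uniform subsequential limit of $g_k$ is bounded by $M$ on $\mathbb R^d$ and has spectrum in $\Omega(s)$.*

We need three published results. The first two concern the pluripotential equilibrium measure $\nu_{\mathcal D}$, which is a probability measure on $\mathcal D$. We use no other properties of this measure.

**Fact 3.2** [Berman et al., 2011]. *For an $f_n$-tuple $X$ in $\mathcal D$, let $V_n(X)=|\det[\phi(p)]_{p\in X}|$. If $V_n(X_n)\ge e^{-o(nf_n)}\max_XV_n(X)$ along a sequence of degrees tending to infinity, then the uniform measures on $X_n$ converge weakly to $\nu_{\mathcal D}$.*

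**Fact 3.3** [Burns et al., 2010]. *On the interior of any convex body $\mathcal D$, the measure $\nu_{\mathcal D}$ has density $d!\,\rho(s)$.*

Fact 3.3 combines two results of that paper: its formula for the Monge–Ampère density, and its identification of the Baran metric with the metric given by inscribed ellipses. The density for symmetric bodies is due to Bedford and Taylor [1986].

A convex body $\Omega$ is *spectral* if $L^2(\Omega)$ has an orthogonal basis of exponentials $\xi\mapsto e^{i\lambda\cdot\xi}$.

**Fact 3.4** [Lev and Matolcsi, 2022; Iosevich et al., 2003 for $d=2$]. *A spectral convex body tiles $\mathbb R^d$ by translations.*

We also recall that a convex body that tiles by translations is a polytope with centrally symmetric facets. In the plane, these bodies are exactly the parallelograms and the centrally symmetric hexagons, and each of them tiles along a lattice [McMullen, 1980].

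## 4 NEAR-MINIMAL VOLUMETRIC SPANNERS

The classification has three steps:

1. If $r(\mathcal D)=1$, then every local band is spectral.
2. Very few decision sets have all their local bands tile.
3. Lattice packings of the local bands produce spanners.

We treat these in turn.

### 4.1 FROM VOLUMETRIC POINTS TO ORTHOGONAL EXPONENTIALS

To see the idea, suppose $L=1$ and $m=f$. The Lagrange polynomials then satisfy $\sum_j\ell_j^2\le1$. After rescaling by $n$ near $s$, the nodes have density $\rho(s)$, so the squared $L^2$ norm of a Lagrange polynomial is at most $1/\rho(s)$ on average.

But $1/\rho(s)$ is the smallest squared norm of a function that has spectrum in $\Omega(s)$ and takes the value one at a given point. The only minimizer is the normalized reproducing kernel at that point. Since $\ell_j$ vanishes at the other nodes, these kernels must be orthogonal.

The following proposition makes this precise, and also allows the body to vary. The proof is given in Appendix B.

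**Proposition 4.1.** *Suppose the convex bodies $\mathcal D_k$ converge to a convex body $\mathcal D$, and $r(\mathcal D_k)\to1$. Then every local band of $\mathcal D$ is spectral.*

### 4.2 DECISION SETS WHOSE LOCAL BANDS TILE

A single local band can be any symmetric convex body, since $\Omega(0)=\mathcal D^\circ$ when $\mathcal D=-\mathcal D$ (see (4) below). Requiring all the bands to tile is much more restrictive. The next result, proved in Appendix C, assumes neither symmetry nor smoothness of $\mathcal D$.

**Proposition 4.2.** *Let $d\ge2$, and suppose $\Omega(s)$ tiles by translations for every $s\in\operatorname{int}\mathcal D$. Then $d=2$, and $\mathcal D$ is a parallelogram or a centrally symmetric hexagon.*

For the converse, suppose $\mathcal D=\{s:|w\cdot s|\le1\text{ for all }w\in W\}$. A function $w\cdot\gamma(\theta)$ with values in $[-1,1]$ satisfies $(w\cdot y)^2\le1-(w\cdot s)^2$, by identity (10) in Appendix C. If these inequalities hold for all $w\in W$, then the ellipse $s\cos\theta+y\sin\theta$ lies in $\mathcal D$. Thus
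$$E(s)=\{y:(w\cdot s)^2+(w\cdot y)^2\le1\text{ for all }w\in W\}.\tag{4}$$
For finite $W$, the local band is therefore the convex hull of the points $\pm w/\sqrt{1-(w\cdot s)^2}$.

A parallelogram or a centrally symmetric hexagon needs at most three vectors $w$. Its local bands are symmetric polygons with at most six vertices, and so they all tile along lattices.

### 4.3 VOLUMETRIC POINTS FROM LATTICE PACKINGS

Let $\Delta(\mathcal D)$ be the infimum, over interior points $s$, of the density of the densest lattice packing of $\Omega(s)$. We divide the interior of $\mathcal D$ into small cells, and sample each cell on a scaled copy of the lattice dual to such a packing. This is a local use of the sampling theorem of Petersen and Middleton [1962]. A neighborhood of the boundary is handled by a finer grid that contains only a small proportion of the points. The details are given in Appendix D.

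**Proposition 4.3.** *If $\mathcal D$ is a polytope or an ellipsoid, then*
$$\limsup_{n\to\infty}\frac{m_n(\mathcal D)}{f_n}\le\frac1{\Delta(\mathcal D)}.$$

### 4.4 THE CLASSIFICATION

We can now state the main result.

**Theorem 4.4.** *For a convex body $\mathcal D\subset\mathbb R^d$, the following statements are equivalent.*

1. *$r(\mathcal D)=1$.*
2. *$m_n(\mathcal D)=(1+o(1))f_n$ as $n\to\infty$.*
3. *$\mathcal D$ is an interval, a parallelogram or a centrally symmetric hexagon.*

*Moreover, for each $d\ge3$ there is $c_d>0$ such that $r(\mathcal D)\ge1+c_d$ for every convex body $\mathcal D\subset\mathbb R^d$.*

*Proof.* If 3) holds, then $\Delta(\mathcal D)=1$ by subsection 4.2, and Proposition 4.3 gives 2). Statement 2) implies 1) by (2).

Suppose 1) holds and $d\ge2$. Proposition 4.1 with $\mathcal D_k=\mathcal D$ and Fact 3.4 show that every local band tiles. Proposition 4.2 then gives 3). For $d=1$, statement 3) is automatic.

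Finally, suppose $d\ge3$ and $r(\mathcal D_k)\to1$. By affine invariance and John's theorem, we may assume that each $\mathcal D_k$ lies between the balls of radii $1$ and $d$ about the origin. By Blaschke's selection theorem, a subsequence converges to a convex body. All local bands of that body tile, by Proposition 4.1 and Fact 3.4. This contradicts Proposition 4.2. □

The use of total degree matters. For polynomials of degree at most $n$ in each variable separately, products of Gauss–Lobatto nodes are $(1,f)$-volumetric points on a cube of any dimension.

### 4.5 DISCS, CUBES AND POLYGONS

Proposition 4.3 also bounds the loss for sets outside the list. By (4), the local bands of a ball are ellipsoids and those of a cube are cross-polytopes. The lattice packing densities of the disc and the three-dimensional ball are $\pi/\sqrt{12}$ and $\pi/\sqrt{18}$. That of the octahedron is $18/19$ [Minkowski, 1904], and that of any planar symmetric convex body is at least $0.8926$ [Tammela, 1970]. We obtain the following bounds.

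| Decision set | $\liminf m_n/f_n$ | $\limsup m_n/f_n$ |
|---|---|---|
| Parallelogram or centrally symmetric hexagon | $1$ | $1$ |
| Any other convex polygon | $>1$ | $<1.121$ |
| Disc | $>1$ | $<1.103$ |
| Cube in $\mathbb R^3$ | $\ge1+c_3$ | $\le19/18$ |
| Ball in $\mathbb R^3$ | $\ge1+c_3$ | $<1.351$ |

## 5 EXPLORATION WITH UNEQUAL WEIGHTS

A learner need not sample her chosen decisions equally often. A design assigns positive weights $\pi_j$, summing to one, to points $p_1,\dots,p_m$. Its *G-value* is the least $G$ such that $\|u\|_\infty^2\le G\sum_j\pi_ju(p_j)^2$ on $\mathcal P_n$. Up to the noise variance and the number of samples, this is the largest variance of a least-squares prediction.

The smallest possible G-value is $f$, and it is attained exactly by the D-optimal designs [Kiefer and Wolfowitz, 1960]. The next result shows that unequal weights do not remove the need for additional points.

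**Corollary 5.1.** *Suppose $\mathcal D$ is not an interval, a parallelogram or a centrally symmetric hexagon. There is $c>0$ such that, for all sufficiently large $n$, every design with G-value at most $(1+c)f_n$ has more than $(1+c)f_n$ support points. For $d\ge3$, the constant $c$ can be chosen to depend only on $d$. In particular, $\mathcal D$ has Fejér points in only finitely many degrees.*

*Proof.* Suppose a design has $G\le(1+c)f$ and $m\le(1+c)f$. Put $t_j=(1+c)f\pi_j$. The diagonal entries of the hat matrix of the weighted regression sum to $f$, and the $j$th entry is at most $\min(1,t_j)$. Hence
$$\sum_j(t_j-1)_+=\sum_jt_j-\sum_j\min(1,t_j)\le cf.$$

Take $\lceil t_j/(1+\sqrt c)\rceil$ copies of $p_j$. This number is at most $1+(t_j-1)_+/\sqrt c$. The resulting list therefore has at most $(1+c+\sqrt c)f$ points, and it satisfies (1) with $L^2=1+\sqrt c$.

If such designs exist for infinitely many $n$, then $r(\mathcal D)\le(1+\sqrt c)(1+c+\sqrt c)$. For small $c$, this contradicts Theorem 4.4. □

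## 6 CONCLUSION

We have shown that, among convex decision sets of dimension at least two, only parallelograms and centrally symmetric hexagons admit asymptotically minimal volumetric spanners for polynomial rewards. For every other body, the number of decisions needed to approach the optimal prediction variance exceeds the number of features by a constant factor.

Two questions remain. Our lower bounds come from compactness and give no numerical value for the gap. We have also not decided whether parallelograms and hexagons admit exact $(1,f)$-volumetric points in infinitely many degrees. They are the only convex bodies of dimension at least two for which this is still possible.

## A PROOF OF LEMMA 3.1

There is $b>0$, depending only on $\mathcal D$ and $s$, such that $s_k+[-b,b]^d\subset\mathcal D_k$ for large $k$. By Bernstein's growth estimate, a univariate polynomial of degree $n$ that is bounded by $M$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by
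$$M\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^n\le Me^{n|\zeta|}.$$
Applying this in each variable gives the first assertion with $C=1/b$.

Let $g$ be a subsequential limit. Fix $y\in E(s)$ and a corresponding vector $a$ in (3). Also fix $x\in\mathbb R^d$ and $0<\beta<1$. The ellipse shrunk about $s$ by the factor $\beta$ is a compact subset of $\operatorname{int}\mathcal D$. Hence, for large $k$,
$$\theta\mapsto u_k\big(s_k+x/n_k+\beta a(\cos\theta-1)+\beta y\sin\theta\big)$$
is a trigonometric polynomial of degree at most $n_k$ that is bounded by $M$ on $\mathbb R$. For $t\ge0$, its modulus at $\theta=it/n_k$ is at most $Me^{t}$.

Letting $k\to\infty$ and then $\beta\to1$ gives $|g(x+ity)|\le Me^{t}$. The gauge of $E(s)$ is the support function of $\Omega(s)$, so
$$|g(x+iv)|\le M\exp\Big(\max_{\xi\in\Omega(s)}\xi\cdot v\Big),\qquad x,v\in\mathbb R^d.$$
The Paley–Wiener–Schwartz theorem completes the proof. □

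## B PROOF OF PROPOSITION 4.1

Fix $s\in\operatorname{int}\mathcal D$, and abbreviate $\Omega=\Omega(s)$ and $\rho_0=\rho(s)$. Define the real function
$$\kappa(z)=\frac1{|\Omega|}\int_\Omega e^{i\xi\cdot z}\,d\xi.$$
By Plancherel's theorem, every real $g\in L^2(\mathbb R^d)$ with spectrum in $\Omega$ satisfies $\int g\kappa=g(0)/\rho_0$. In particular, $\int\kappa^2=1/\rho_0$, and
$$g(0)=1\quad\Longrightarrow\quad\int(g-\kappa)^2=\int g^2-\frac1{\rho_0}.\tag{5}$$

**Step 1: the density of the points.** Choose $\varepsilon_k\to0$ with $r(\mathcal D_k)<1+\varepsilon_k$. We may assume $\varepsilon_k\le1$. For each $k$, there are infinitely many degrees in which $\mathcal D_k$ has $(L,m)$-volumetric points with $L^2m\le(1+\varepsilon_k)f$. Since $L\ge1$ and $m\ge f$, these satisfy
$$L^2\le1+\varepsilon_k,\qquad m\le(1+\varepsilon_k)f.$$

Given such points, choose the basis $\phi$ so that $\sum_j\phi(p_j)\phi(p_j)^{\mathrm T}=I$. By (1), $\|\phi\|_2\le L$ on $\mathcal D_k$. Hadamard's inequality gives $\max_XV_n(X)\le L^f$. By the Cauchy–Binet formula, some $f$ of the points $p_j$ have determinant at least $2^{-m/2}$ in absolute value. The ratio of these two bounds is $e^{-O(f)}$, so Fact 3.2 applies to the selected $f$-tuples for each fixed $k$.

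We can therefore choose a degree $n=n_k\ge k$ for which the uniform measure on the selected tuple is within $1/k$ of $\nu_{\mathcal D_k}$ in the bounded Lipschitz metric. From now on, $n$, $f$, $m$, $L$ and the points depend on $k$.

There are only $m-f=o(n^d)$ other points. Fact 3.3 and the joint continuity of $\rho$ show that every fixed closed ball $B\subset\operatorname{int}\mathcal D$ contains $n^d(\int_B\rho+o(1))$ points.

Let $B_k$ be the ball with center $s$ and radius $b_k$, and let $N_k$ be the number of indices $j$ with $p_j\in B_k$. If $b_k\to0$ sufficiently slowly, then
$$nb_k\to\infty,\qquad \frac{N_k}{n^d|B_k|}\to\rho_0,\qquad \frac{m-f}{N_k}\to0.\tag{6}$$

**Step 2: most cardinal functions converge to $\kappa$.** Put $\ell_j(x)=\phi(x)\cdot\phi(p_j)$ and $\tau_j=\ell_j(p_j)$. The matrix $[\ell_j(p_{j'})]$ is an orthogonal projection of rank $f$. Thus $0\le\tau_j\le1$, and
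$$\sum_j(1-\tau_j)=m-f,\qquad \sum_{j'\ne j}\ell_j(p_{j'})^2=\tau_j(1-\tau_j).\tag{7}$$
We also have
$$\sum_j\ell_j(x)^2=\|\phi(x)\|_2^2\le L^2,\qquad x\in\mathcal D_k.\tag{8}$$

Choose $J$ uniformly among the $N_k$ indices with $p_J\in B_k$, and consider the random function $g_k(z)=\ell_J(p_J+z/n)$. By (8) and Lemma 3.1, for large $k$ these functions lie in a fixed set of entire functions that is compact under locally uniform convergence. After passing to a subsequence, they converge in distribution to a random function $g$.

Every function in the support of the law of $g$ is a limit of realizations of the $g_k$. Hence $g$ is almost surely bounded with spectrum in $\Omega$. By (6) and (7), $g(0)=1$ almost surely.

For fixed $R$, let $B_k'$ be the ball with center $s$ and radius $b_k+R/n$. By (8) and (6),
$$\mathbb E\int_{\|z\|_2\le R}g_k(z)^2\,dz\le\frac{n^d}{N_k}\int_{B_k'}\sum_j\ell_j(x)^2\,dx\le\frac{n^dL^2|B_k'|}{N_k}\longrightarrow\frac1{\rho_0}.$$
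Letting $k\to\infty$ and then $R\to\infty$ gives $\mathbb E\int g^2\le1/\rho_0$. It follows from (5) that $g=\kappa$ almost surely.

Thus $g_k\to\kappa$ in probability. There are therefore $R_k\to\infty$ and $\eta_k\to0$ such that all but $o(N_k)$ of the indices with $p_j\in B_k$ satisfy
$$\sup_{z\in\mathbb R^d,\ \|z\|_2\le R_k}|\ell_j(p_j+z/n)-\kappa(z)|\le\eta_k.$$
Call these indices *good*. A good index has $\tau_j\ge1-\eta_k$. By (7), any two distinct good indices with $n\|p_j-p_{j'}\|_2\le R_k$ satisfy
$$|\kappa(n(p_{j'}-p_j))|\le\eta_k+\sqrt{\eta_k}.\tag{9}$$
Since $\kappa$ is continuous and $\kappa(0)=1$, there is $\delta>0$ such that the good points are $\delta/n$-separated for all large $k$.

**Step 3: an orthogonal basis.** Let $Y_k$ be uniform on $B_k$, and put
$$\Lambda_k=\{n(p_j-Y_k):j\text{ is good}\}.$$
The $\delta$-separated subsets of $\mathbb R^d$ form a compact metrizable space under vague convergence of their counting measures. Along a subsequence, $\Lambda_k$ converges in distribution to a random set $\Lambda$. By (9), almost surely $\kappa(\lambda-\lambda')=0$ for all distinct $\lambda,\lambda'\in\Lambda$.

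Let $\psi$ be continuous with compact support. A good point contributes exactly $(n^d|B_k|)^{-1}\int\psi$ to $\mathbb E\sum_{\lambda\in\Lambda_k}\psi(\lambda)$, unless it lies within $O(1/n)$ of $\partial B_k$. By separation, there are $O((nb_k)^{d-1})=o(N_k)$ such exceptional points. Each contributes at most $(n^d|B_k|)^{-1}\int|\psi|$ in absolute value. The sum is a bounded continuous function of the separated set, so (6) gives
$$\mathbb E\sum_{\lambda\in\Lambda}\psi(\lambda)=\rho_0\int\psi.$$
By monotone convergence, this identity also holds for every nonnegative continuous $\psi$.

The unit vectors $e_z(\xi)=|\Omega|^{-1/2}e^{iz\cdot\xi}$ in $L^2(\Omega)$ have inner products $\kappa(z-z')$. Hence $\{e_\lambda:\lambda\in\Lambda\}$ is orthonormal. Bessel's inequality gives
$$\sum_{\lambda\in\Lambda}\kappa(z-\lambda)^2\le1\qquad\text{for every }z.$$
For each $z$, the expectation of the left side is $\rho_0\int\kappa^2=1$. Almost surely, therefore, equality holds for all $z\in\mathbb Q^d$.

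For any such realization, the closed span of $\{e_\lambda\}$ contains $e_z$ for all rational $z$, and by continuity for all real $z$. The span is thus all of $L^2(\Omega)$, and $\Omega$ is spectral. □

## C PROOF OF PROPOSITION 4.2

Let $h(w)=\max_{x\in\mathcal D}w\cdot x$. For $w\ne0$ and $s\in\operatorname{int}\mathcal D$, define
$$q_w(s)=(h(w)-w\cdot s)(h(-w)+w\cdot s),\qquad v_w(s)=\frac{w}{\sqrt{q_w(s)}}.$$
Let $M_w$ be the hyperplane midway between the two supporting hyperplanes of $\mathcal D$ normal to $w$.

For the ellipse (3), the function $w\cdot\gamma$ is a sinusoid with mean $w\cdot(s-a)$ and squared amplitude $(w\cdot a)^2+(w\cdot y)^2$. Therefore
$$(w\cdot y)^2=\Big(\max_\theta w\cdot\gamma(\theta)-w\cdot s\Big)\Big(w\cdot s-\min_\theta w\cdot\gamma(\theta)\Big).\tag{10}$$
The following lemma is an immediate consequence.

**Lemma C.1.** *If the ellipse (3) lies in $\mathcal D$, then $|v_w(s)\cdot y|\le1$. Equality holds if and only if the ellipse touches both supporting hyperplanes normal to $w$. In that case, its center lies on $M_w$.*

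Let $\mathcal W$ be the set of unit outer normals to the $(d-1)$-dimensional faces of $\mathcal D-\mathcal D$. These faces have positive area and disjoint relative interiors, so $\mathcal W$ is at most countable.

**Lemma C.2.** *If $d\ge2$ and $\Omega(s)$ is a polytope, then each of its vertices equals $v_w(s)$ for some $w\in\mathcal W$.*

*Proof.* Let $\xi$ be a vertex. Then $F=\{y\in E(s):\xi\cdot y=1\}$ is a facet of $E(s)$.

The set $Z$ of pairs $(a,y)$ whose ellipse lies in $\mathcal D$ is the polar of the compact set
$$T=\left\{\frac{\big((\cos\theta-1)w,\ (\sin\theta)w\big)}{h(w)-w\cdot s}:\ \|w\|_2=1,\ \theta\in\mathbb R/2\pi\mathbb Z\right\},$$
which contains the origin. The functional $(0,\xi)$ has maximum one on $Z$. By the bipolar theorem, it is a finite convex combination, with positive coefficients, of elements of $T$. Let $(w_l,\theta_l)$ be their parameters.

Each of these elements takes the value one at every maximizer $(a,y)$. That is, every maximizing ellipse satisfies $w_l\cdot\gamma(\theta_l)=h(w_l)$. Since $s$ is interior, $\theta_l\ne0$. Since $w_l\cdot\gamma$ is maximal at $\theta_l$, we obtain
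$$\begin{aligned}(\cos\theta_l-1)\,w_l\cdot a+\sin\theta_l\;w_l\cdot y&=h(w_l)-w_l\cdot s,\\-\sin\theta_l\;w_l\cdot a+\cos\theta_l\;w_l\cdot y&=0.\end{aligned}$$
This system has determinant $1-\cos\theta_l\ne0$. Hence $w_l\cdot y$ is constant on $F$. As $F$ is a facet, $w_l=\pm w$, where $w=\xi/\|\xi\|_2$.

The first component of the convex combination is zero, so both signs occur. Every maximizing ellipse thus touches both supporting hyperplanes normal to $w$. Lemma C.1 gives $\xi=v_w(s)$.

It remains to show that $w\in\mathcal W$. The two contacts occur at parameters $\theta_+$ and $\theta_++\pi$ that do not depend on the maximizer. Neither parameter is zero, so $\sin\theta_+\ne0$. The contact points $x_\pm$ lie in the faces $F_\pm$ of $\mathcal D$ with outer normals $\pm w$. From (3),
$$y\sin\theta_+=\frac{x_+-x_-}{2}-\Big(s-\frac{x_++x_-}{2}\Big)\cos\theta_+.$$
Differences of points of $F$ therefore lie in the sum of the direction spaces of $F_+$ and $F_-$. It follows that $F_+-F_-$ has dimension $d-1$. This set is the face of $\mathcal D-\mathcal D$ with outer normal $w$. □

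We now assume that all local bands tile. They are then polytopes, and Lemma C.2 applies at every interior point.

**The case $d\ge3$.** A facet of $\Omega(s)$ is centrally symmetric and has dimension at least two. It therefore has two distinct pairs of opposite vertices. By Lemma C.2, there are $w_1,\dots,w_4\in\mathcal W$ with
$$v_{w_1}(s)+v_{w_2}(s)=v_{w_3}(s)+v_{w_4}(s).$$

Any three of these vertices are affinely independent and lie in a hyperplane that misses the origin. They are thus linearly independent. Consequently $w_1,\dots,w_4$ satisfy exactly one linear relation up to scale. This gives $q_{w_1}(s)=\beta q_{w_2}(s)$, where $\beta>0$ depends only on the quadruple.

The polynomial $q_{w_1}-\beta q_{w_2}$ is nonzero, because its quadratic part is $\beta(w_2\cdot s)^2-(w_1\cdot s)^2$. There are only countably many quadruples. We have thus covered $\operatorname{int}\mathcal D$ by countably many null sets, which is a contradiction.

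**The case $d=2$.** Every $\Omega(s)$ now has four or six vertices. We use repeatedly the fact that, when polygons converge to a polygon, every vertex of the limit is a limit of vertices.

We first record a consequence of Lemma C.1. Suppose $v_w(s)$ and $v_{w'}(s)$ are adjacent vertices, and let $y\in E(s)$ be dual to the edge joining them. Then:

$(*)$ Any ellipse (3) in $\mathcal D$ with velocity $y$ is centered at the point $o=M_w\cap M_{w'}$, and $o\in\operatorname{int}\mathcal D$. If $s=o$, then $o\pm y\in\mathcal D$.

Indeed, $o$ is the midpoint of the interior point $s$ and the point $\gamma(\pi)\in\mathcal D$, so it is interior. If $s=o$, then $a=0$, and the ellipse is the segment from $o-y$ to $o+y$.

**Lemma C.3.** *If $\Omega(s_0)$ is a hexagon with vertices $\pm v_{w_l}(s_0)$, $l=1,2,3$, then the three lines $M_{w_l}$ have a common point.*

*Proof.* Suppose they do not. Let $U$ be the set of interior points $s$ for which $\Omega(s)$ is a hexagon with vertices $\pm v_{w_l}(s)$, $l=1,2,3$. We show that $U=\operatorname{int}\mathcal D$.

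The set $U$ is open. Near a point of $U$, the band has a vertex close to each of the six given ones, and it cannot have more than six. Its vertices thus vary continuously. Their directions lie in the countable set $\mathcal W$, so the directions are locally constant.

The set $U$ is also closed in $\operatorname{int}\mathcal D$. At a limit point $s$, the six points $\pm v_{w_l}(s)$ lie on $\partial\Omega(s)$ and have convex hull $\Omega(s)$. If one of them is not a vertex, then a single edge contains one point from each of the three opposite pairs. The vector $y\in E(s)$ dual to that edge satisfies $|v_{w_l}(s)\cdot y|=1$ for all three $l$. By Lemma C.1, the center of a corresponding ellipse lies on all three lines, contrary to our supposition. Hence $s\in U$, and $U=\operatorname{int}\mathcal D$.

In a centrally symmetric hexagon, any two opposite pairs of vertices have adjacent representatives. Applying $(*)$ at $s_0$ shows that $o=M_{w_1}\cap M_{w_2}$ is interior. Applying it again at $o$ gives $y$ with $o\pm y\in\mathcal D$ and $(w_l\cdot y)^2=q_{w_l}(o)$ for $l=1,2$. Since $o\in M_{w_l}$, we have
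$$q_{w_l}(o+ty)=(1-t^2)\,q_{w_l}(o),\qquad l=1,2.$$

For $|t|<1$, the point $o+ty$ is interior. As $t\to\pm1$, the vertices $v_{w_1}$ and $v_{w_2}$ of its band tend to infinity in fixed independent directions. The band therefore contains arbitrarily large discs about the origin. Its vertex $v_{w_3}$ must tend to infinity as well, so $q_{w_3}(o\pm y)=0$.

Each of the points $o\pm y$ thus lies on a supporting line normal to $w_3$. They lie on different lines, since $o$ is interior. Therefore $o\in M_{w_3}$, which is a contradiction. □

By Lemma C.3, for every interior $s$ the lines $M_w$ associated with the vertices of $\Omega(s)$ meet in a single point $o(s)$. This point is interior by $(*)$.

The map $s\mapsto o(s)$ is continuous. To see this, take two nonparallel vertices of $\Omega(s)$, approximate them by vertices of nearby bands, and use the continuity of $M_w$ in $w$. By Lemma C.2, the map takes only countably many values. Since $\operatorname{int}\mathcal D$ is connected, it is a constant $o$.

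Finally, consider the band at $o$. By $(*)$, we have $o+y\in\mathcal D$ for every vertex $y$ of $E(o)$. Hence $o+E(o)\subset\mathcal D$.

Conversely, each vertex $\xi$ of $\Omega(o)$ satisfies $q_\xi(o)=1$ and $o\in M_\xi$. These imply $h(\xi)-\xi\cdot o=1$. Hence $\mathcal D-o\subset\Omega(o)^\circ=E(o)$.

We conclude that $\mathcal D=o+\Omega(o)^\circ$, which is a parallelogram or a centrally symmetric hexagon. □

## D PROOF OF PROPOSITION 4.3

Fix a small $\eta>0$, and write $\Delta=\Delta(\mathcal D)$. We construct a list of points in two parts.

**Points near the boundary.** Spherical coordinates map the torus $\mathbb T^d$ onto the unit sphere in $\mathbb R^{d+1}$, with degree at most one in each angle. An ellipsoid is an affine image of this sphere. A simplex is the image of the sphere under the map that uses the squared coordinates as barycentric coordinates.

After triangulating in the case of a polytope, we can therefore write $\mathcal D$ as a finite union of sets $\Psi(\mathbb T^d)$ with nonempty interior. Here each $\Psi$ is a trigonometric polynomial map of degree at most two in each angle. The boundary $\partial\mathcal D$ lies in the zero set of a nonzero polynomial, so each $\Psi^{-1}(\partial\mathcal D)$ has measure zero.

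Place a uniform grid on $\mathbb T^d$ with $\lceil4\pi dn\rceil$ points in each coordinate. For each $\Psi$, include five copies of every image of a grid point that lies within distance $2\eta$ of $\partial\mathcal D$. The number of points included is at most $(\beta(\eta)+o(1))n^d$, where $\beta(\eta)\to0$ as $\eta\to0$.

Suppose $u\in\mathcal P_n$ has $\|u\|_\infty=1=|u(s)|$, with $s$ within distance $\eta$ of the boundary. Write $s=\Psi(\theta)$. By Bernstein's inequality, each partial derivative of $u\circ\Psi$ is bounded by $2n$. The nearest grid point differs from $\theta$ by at most $1/(4dn)$ in each coordinate, so $|u|\ge1/2$ at its image. For large $n$, that image is on our list. Hence the points near the boundary satisfy
$$\sum_pu(p)^2\ge5/4.\tag{11}$$

**Points in the interior.** Cover the points of $\mathcal D$ at distance at least $\eta$ from the boundary by finitely many closed cubes $Q\subset\operatorname{int}\mathcal D$ with disjoint interiors. Let $s_Q$ be the center of $Q$, and put $\Omega_Q=\Omega(s_Q)$. Take the cubes so small that
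$$\Omega(s)\subset(1+\eta)\Omega_Q,\qquad\rho(s_Q)\le(1+\eta)\rho(s)\qquad\text{for all }s\in Q.$$

Let $\Gamma_Q$ be a densest packing lattice for $(1+3\eta)\Omega_Q$, and define
$$\Lambda_Q=\{\lambda:\lambda\cdot\zeta\in2\pi\mathbb Z\text{ for all }\zeta\in\Gamma_Q\}.$$
The density of $\Lambda_Q$ is $(2\pi)^{-d}\operatorname{covol}(\Gamma_Q)\le(1+3\eta)^d\rho(s_Q)/\Delta$.

Include all points of $n^{-1}\Lambda_Q$ within distance $n^{-1/2}$ of $Q$. For large $n$, these lie in $\mathcal D$. Fact 3.3 gives $d!\int_{\operatorname{int}\mathcal D}\rho\le1$, so the whole list has at most
$$\left(\frac{(1+3\eta)^{d+1}}{\Delta}+d!\,\beta(\eta)+o(1)\right)f_n\tag{12}$$
points.

**Verification.** We claim that, for large $n$, every $u\in\mathcal P_n$ with $\|u\|_\infty=1$ satisfies $\sum_pu(p)^2>1$.

Suppose not. Along a sequence of degrees, there are then $u_n$ and $s_n$ with $\|u_n\|_\infty=|u_n(s_n)|=1$ and $\sum_pu_n(p)^2\le1$. By (11), we may assume that all the $s_n$ lie in one cube $Q$. Pass to a subsequence along which $s_n$ converges, $-ns_n$ converges modulo $\Lambda_Q$ to a vector $t$, and $u_n(s_n+z/n)$ converges locally uniformly to a function $g$.

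By Lemma 3.1, $g$ is bounded and has spectrum in $(1+\eta)\Omega_Q$. The list contains every point of $n^{-1}\Lambda_Q$ within distance $n^{-1/2}$ of $s_n$. Fatou's lemma therefore gives
$$|g(0)|=1,\qquad\sum_{\lambda\in\Lambda_Q}g(\lambda+t)^2\le1.\tag{13}$$

Let $\chi$ be the characteristic function of a smooth probability density supported in $\eta\Omega_Q$. Then $\chi(0)=1$ and $|\chi|\le1$. The product $H=g\chi$ is a Schwartz function with spectrum in $\Omega'=(1+2\eta)\Omega_Q$. Write $H(z)=\int_{\Omega'}A(\xi)e^{i\xi\cdot z}\,d\xi$.

The translates of $\Omega'$ by $\Gamma_Q$ are disjoint. Parseval's identity on $\mathbb R^d/\Gamma_Q$ gives
$$\sum_{\lambda\in\Lambda_Q}|H(\lambda+t)|^2=\operatorname{covol}(\Gamma_Q)\int|A|^2.$$
Together with (13) and the Cauchy–Schwarz inequality, this yields
$$1=|H(0)|^2\le|\Omega'|\int|A|^2\le\frac{|\Omega'|}{\operatorname{covol}(\Gamma_Q)}\le\left(\frac{1+2\eta}{1+3\eta}\right)^d<1.$$
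This contradiction proves the claim.

The list thus satisfies (1) with $L=1$. The inequality is strict on the compact unit sphere of $\mathcal P_n$, so it survives a small perturbation that makes the points distinct. Letting $n\to\infty$ and then $\eta\to0$ in (12) completes the proof. □
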